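\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand\tr{\mathrm{tr}}
\newcommand\id{\mathrm{id}}
\newcommand\Ch{\mathrm{Ch}}
\newcommand\diag{\mathrm{diag}}
\newcommand\FR{\forall\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Positive solutions of Lyapunov equations with terms of both signs: a rigidity theorem and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\hrule
\begin{abstract}
We study the linear matrix equation
$$
X=Q+\sum_{i=1}^pA_i^*XA_i-\sum_{j=1}^qB_j^*XB_j
$$
and ask whether it has a positive definite solution for every positive definite $Q$. If $p=1$ and $A_1$ has spectral radius less than one, this happens exactly when every $B_j$ is a polynomial in $A_1$ and one suitable $Q$ of rank one gives a positive semidefinite solution. Without the restriction on the spectral radius, the question is complete for the universal theory of the reals, hence coNP-hard, already for $p=q=1$. For $p=2$ and $q=1$, it is complete even for arbitrarily small nilpotent coefficients. Together with Schneider's theorem for $q=0$, this determines the complexity of the question for every pair $(p,q)$, with or without the contraction hypothesis of the coupled fixed point method.
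\end{abstract}
\hrule

\section{Introduction}
Let $A$, $B$ and $Q$ be $N\times N$ matrices. The generalized Lyapunov equation
\begin{equation}\label{GL}
A^*XB+B^*XA=-Q
\end{equation}
owes its place in stability and control theory to Lyapunov's theorem: every positive definite $Q$ produces a positive definite $X$ precisely when $A$ is invertible and the spectrum of $BA^{-1}$ lies in the open left half-plane (see \cite{Penzl}). Berzig and Samet \cite{BS} rewrote Eq.~(\ref{GL}) in the form
\begin{equation}\label{E}
X=Q+\sum_{i=1}^pA_i^*XA_i-\sum_{j=1}^qB_j^*XB_j
\end{equation}
with $p=q=2$, and applied the coupled fixed point theorem of \cite{BL}. They obtain a positive definite solution when $Q$ belongs to a certain order interval and
\begin{equation}\label{C}
2\sum_{i}A_i\widetilde QA_i^*<\widetilde Q,\qquad 2\sum_{j}B_j\widetilde QB_j^*<\widetilde Q\qquad\mbox{for some }\widetilde Q>0.
\end{equation}
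Related sufficient conditions appear in \cite{Berzig,RR1,RR2}. For one given $Q$, positivity can be tested by solving a linear system. An analogue of Lyapunov's theorem would do more: it would describe the coefficients for which \emph{every} $Q>0$ gives a solution $X>0$. We call this the \emph{Lyapunov property}.

For $q=0$, Schneider \cite{Schneider} characterized this property by a spectral radius; see \cite{Damm} for its use in stochastic control. Simultaneously triangulable coefficients were studied by Hill \cite{Hill}. For coefficients that are functions of a single matrix, there are criteria in terms of Pick-type matrices; see Mazko \cite{Mazko}. On the negative side, it is NP-hard to test whether a linear map preserves positive semidefiniteness \cite{Gurvits,LNQY}, but this concerns maps with an unbounded number of terms. For a map with three terms the test is easy, because positivity then implies complete positivity \cite{Timoney}. The Lyapunov property concerns the \emph{inverse} of a map with few terms, and these two results do not decide its complexity.

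Here we determine that complexity for every fixed pair $(p,q)$. In the table, $\FR$ is the class of the universal theory of the reals, which contains coNP. The first row is Schneider's theorem.
\begin{center}
\begin{tabular}{l|l|l}
 & arbitrary coefficients & under condition (\ref{C})\\ \hline
$q=0$ & polynomial time & polynomial time\\
$p=0$, $q\ge1$ & polynomial time & polynomial time\\
$p=1$, $q\geq1$ & $\FR$-complete & polynomial time\\
$p\geq2$, $q\geq1$ & $\FR$-complete & $\FR$-complete
\end{tabular}
\end{center}
The other tractable cases come from a rigidity theorem: if $p=1$ and $A_1$ has spectral radius less than one, the Lyapunov property \emph{forces} every $B_j$ to be a polynomial in $A_1$ (Theorem~\ref{T1}). The hard cases (Theorem~\ref{T2}) include Eq.~(\ref{GL}) with the single extra term $-C^*XC$ on the left. So, unless $\mathrm{P}=\mathrm{NP}$, Lyapunov's theorem has no extension to three terms that can be checked in polynomial time.

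Two further obstructions need no complexity assumption. The property can fail for a three-term equation although it holds for all $Q$ up to a doubly exponential condition number (Corollary~\ref{CR2}). It can also be lost when each coefficient is replaced by the direct sum of two copies of itself (Example~\ref{EX2}).

\section{Notations and preliminaries}
We write $M(N)$ for the complex $N\times N$ matrices and $H(N)$ for the Hermitian ones. The relations $X>0$ and $X\geq0$ stand for positive definiteness and semidefiniteness. The Euclidean norm of a vector is $|x|$, the spectral norm of a matrix is $\|X\|$, and $\|X\|_F$ is the norm of the inner product $\langle X,Y\rangle=\tr(X^*Y)$. The spectral radius is $\rho$.

A \emph{map} is a linear map $T$ between spaces of square matrices with $T(X^*)=T(X)^*$. Its norm $\|T\|$ and its adjoint $T^*$ refer to $\langle\cdot,\cdot\rangle$. It is \emph{rational} if it sends the matrix units $e_ie_j^*$ to matrices over $\mathbb Q$. It is \emph{positive} if $y^*T(xx^*)y\geq0$ for all vectors $x,y$, and $T_1\preceq T_2$ means that $T_2-T_1$ is positive. Besides the identity map $\id$, we use
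$$
\Gamma_C(X)=CXC^*,\qquad \Pi(X)=\tr(X)I,
$$
where $C$ may be rectangular. A sum of maps $\Gamma_C$ is \emph{completely positive}. With Eq.~(\ref{E}) we associate
$$
\Phi(X)=\sum_{i=1}^pA_i^*XA_i,\qquad \Psi(X)=\sum_{j=1}^qB_j^*XB_j,\qquad L=\id-\Phi+\Psi,
$$
so that it reads $L(X)=Q$.

\begin{definition}
Let $T$ be a map on $M(N)$. The equation $T(X)=Q$ has the Lyapunov property if it has a solution $X>0$ for every $Q>0$.
\end{definition}

\begin{lemma}\label{Linv}
The equation $T(X)=Q$ has the Lyapunov property if and only if $T$ is invertible and $T^{-1}$ is positive.
\end{lemma}

\noindent{\bf Proof.}
If the property holds, $T(H(N))$ contains a nonempty open subset of $H(N)$. So $T$ is invertible, and $T^{-1}$ is positive by continuity. Conversely, an invertible positive map is open on $H(N)$, so it sends the interior of the semidefinite cone into itself. \hfill$\square$

\begin{lemma}[See \cite{Choi}]\label{LChoi}
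A map $T$ is completely positive if and only if $\Ch(T)=\sum_{i,j}e_ie_j^*\otimes T(e_ie_j^*)$ is positive semidefinite. Moreover, $\Ch(\Gamma_C)=cc^*$, where $c$ is the vector of the stacked columns of $C$.
\end{lemma}

\begin{lemma}\label{LKraus}
Let $T$ be a rational map on $M(n)$ with $\|T-\gamma\Pi\|\leq\gamma/n$, where $\gamma>0$. Then one can compute in polynomial time matrices $C_1,\dots,C_k$ over $\mathbb Q$ such that $T=\sum_i\Gamma_{C_i}$, $\|C_i\|^2\leq2\gamma$, and $k$ is a power of $4$.
\end{lemma}

\noindent{\bf Proof.}
We have $\Ch(\Pi)=I$ and $\|\Ch(T-\gamma\Pi)\|_F\leq n\|T-\gamma\Pi\|\leq\gamma$. Hence $0\leq\Ch(T)\leq2\gamma I$. Symmetric Gaussian elimination writes $\Ch(T)$ as a sum of terms $(a/b)cc^*$, with positive integers $a,b$ and rational vectors $c$. Now $a/b=ab/b^2$, and each power of $2$ in the binary expansion of $ab$ is a sum of one or two squares. Thus $\Ch(T)=\sum_ic_ic_i^*$ with polynomially many rational $c_i$, and $|c_i|^2\leq2\gamma$. Apply Lemma~\ref{LChoi} and append zero matrices. \hfill$\square$\\

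In decision problems, matrices have entries in $\mathbb Q+i\mathbb Q$, written in binary. A problem belongs to $\FR$ if it has a polynomial-time many-one reduction to the truth of sentences ``for all $u\in\mathbb R^n$, $\phi(u)$'', where $\phi$ is a Boolean combination of polynomial inequalities over $\mathbb Z$. By Lemma~\ref{Linv}, the Lyapunov property is in $\FR$: test invertibility, compute $T^{-1}$, and write down the definition of positivity.

We rely on three known theorems.

\begin{theorem}[Schneider \cite{Schneider}]\label{TS}
Let $\Phi$ be a positive map on $M(N)$. Then $\id-\Phi$ has a positive inverse if and only if $\rho(\Phi)<1$. In that case the inverse is $\sum_{k\geq0}\Phi^k$.
\end{theorem}

\begin{theorem}[Schaefer \cite{Schaefer}]\label{TQ}
It is $\FR$-complete to decide whether a given finite family of polynomials in $\mathbb Z[u_1,\dots,u_n]$, of degree at most $2$, has no common zero in the closed unit ball of $\mathbb R^n$.
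\end{theorem}

\begin{theorem}[Jeronimo, Perrucci and Tsigaridas \cite{JPT}, special case]\label{TG}
Let $n\geq2$ and $H\geq2n+2$. Let $g\in\mathbb Z[u_1,\dots,u_n]$ have degree at most $4$ and coefficients of modulus at most $H$. If $g>0$ on the ball $|u|\leq2$, then $g\geq(4^{n+2}H)^{-n8^n}$ on this ball.
\end{theorem}

\section{Main results}

We begin with the rigidity theorem. Let $\mathcal A$ be the complex algebra generated by $I,A_1,\dots,A_p$; adjoints are not included.

\begin{theorem}\label{T1}
Suppose that
\begin{enumerate}[{\rm (a)}]
\item $\rho(\Phi)<1$;
\item $v\in\CC^N$ satisfies $v^*C\neq0$ for every nonzero $C\in\mathcal A$.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}[{\rm (i)}]
\item Eq.~(\ref{E}) has the Lyapunov property.
\item $B_1,\dots,B_q\in\mathcal A$, and Eq.~(\ref{E}) with $Q=vv^*$ has a solution $X_0\geq0$.
\item $L$ is invertible and $L^{-1}$ is completely positive.
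\end{enumerate}
\end{theorem}

For $p=1$, condition (a) means $\rho(A_1)<1$, and a vector as in (b) always exists: take one whose minimal polynomial with respect to $A_1^*$ is the minimal polynomial of $A_1^*$. For $p=0$, condition (a) holds and any $v\ne0$ will do. Vectors as in (b) are called separating. They are a standard tool in the study of reflexivity and of positive elementary operators; see \cite{LP}.\\

\noindent{\bf Proof.}
Let $C_1,\dots,C_m$ be a basis of $\mathcal A$ and put $\Delta(X)=\sum_iC_i^*XC_i$. Consider the real vector space of maps
$$
\mathcal S=\{T:\ -c\Delta\preceq T\preceq c\Delta\ \mbox{ for some }c>0\}.
$$
By the Cauchy--Schwarz inequality, $\Gamma_{C^*}\in\mathcal S$ for every $C\in\mathcal A$. Hence $\mathcal S$ contains $\id$, $\Delta^2$ and all powers of $\Phi$. Since $\mathcal S$ has finite dimension, it also contains $K_0=(\id-\Phi)^{-1}=\sum_k\Phi^k$.

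Every element of $\mathcal S$ is a difference of two positive elements of $\mathcal S$. If $0\preceq T_1,T_2\preceq c\Delta$, then
$$
0\preceq T_1T_2\preceq cT_1\Delta\preceq c^2\Delta^2.
$$
Therefore $\mathcal S$ is closed under composition.

(i)$\Rightarrow$(ii). The map $K=L^{-1}$ is positive, so $X_0=K(vv^*)\geq0$. From $LK=\id$ we get $K=K_0-K_0\Psi K$. Thus $0\preceq K\preceq K_0$ and $K\in\mathcal S$. By the Cayley--Hamilton theorem on $H(N)$, $L$ is a real polynomial in $K$. It follows that $\Psi=L-\id+\Phi\in\mathcal S$. So there is $c>0$ such that, for $B=B_j$,
\begin{equation}\label{dom}
|\xi By|^2\leq c\sum_{i=1}^m|\xi C_iy|^2\quad\mbox{for all row vectors $\xi$ and column vectors $y$.}
\end{equation}
If the rows $\xi C_i$ are linearly independent, then $y\mapsto(\xi C_iy)_i$ is onto $\CC^m$, and (\ref{dom}) gives a unique $u(\xi)\in\CC^m$ with
$$
\xi B=\sum_iu_i(\xi)\,\xi C_i,\qquad |u(\xi)|^2\leq c.
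$$
By (b), this applies to $\xi=v^*$. Fix any row vector $\zeta$. It then applies to $\xi=v^*+z\zeta$ for all but finitely many $z\in\CC$. By Cramer's rule, $u(v^*+z\zeta)$ is a rational function of $z$. It is bounded, hence constant. Comparing the coefficients of $z$, we find $\zeta B=\sum_iu_i(v^*)\zeta C_i$. Since $\zeta$ is arbitrary, $B\in\mathcal A$.

(ii)$\Rightarrow$(iii). For some $c>0$,
$$
0\leq X_0=K_0(vv^*)-K_0\Psi(X_0)\leq c\Delta(vv^*).
$$
So the range of $X_0$ lies in the span of the independent vectors $C_i^*v$, and $X_0=\sum_{i,j}Y_{ij}C_i^*vv^*C_j$ with $Y\geq0$. The map $T(Q)=\sum_{i,j}Y_{ij}C_i^*QC_j$ is completely positive. All coefficients of Eq.~(\ref{E}) belong to $\mathcal A$, so $LT-\id$ has the form $Q\mapsto\sum_{i,j}Z_{ij}C_i^*QC_j$. It vanishes at $vv^*$, which forces $Z=0$. Thus $T=L^{-1}$.

(iii)$\Rightarrow$(i). This follows from Lemma~\ref{Linv}. \hfill$\square$\\

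The next theorem shows what happens when either hypothesis is dropped.

\begin{theorem}\label{T2}
Fix a rational number $\eta\in(0,1)$. The following statements hold already for coefficients with entries in $\mathbb Q$.
\begin{enumerate}[{\rm (i)}]
\item Deciding the Lyapunov property of
$$
X=Q+A_1^*XA_1-B_1^*XB_1
$$
is $\FR$-complete, even if $\|A_1-I\|\leq\eta$ and $\|B_1\|\leq\eta$.
\item Deciding the Lyapunov property of
$$
X=Q+A_1^*XA_1+A_2^*XA_2-B_1^*XB_1
$$
is $\FR$-complete, even if $A_1,A_2,B_1$ are strictly upper triangular and have norm at most $\eta$.
\item For an equation as in {\rm (ii)}, let $t^*$ be the supremum of all $t\geq0$ for which the property holds with $tB_1$ in place of $B_1$. It is NP-hard to decide whether $t^*=0$, and hence to approximate $t^*$ within any factor.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. Call a map $E$ on $M(d)$, $d\geq2$, \emph{admissible} if it is rational, $E^*=E$ and $\|E\|\leq1$. For such a map put
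$$
f_E(x)=x^*E(xx^*)x,\qquad \Lambda_\theta=\Pi-\id+\theta E.
$$
The first lemma adapts the repeated squaring device of Schaefer and \v{S}tefankovi\v{c} \cite{SS1,SS2}, which turns equations into strict inequalities.

\begin{lemma}\label{L1}
It is $\FR$-hard to decide whether an admissible $E$ satisfies $f_E\geq0$ on $\CC^d$. Moreover, for every $m\geq1$, one can compute in time polynomial in $m$ an admissible $E$ with
$$
-2^{-2^m}\leq\min_{|x|=1}f_E(x)<0.
$$
\end{lemma}

\noindent{\bf Proof.}
Take polynomials $g_1,\dots,g_r$ as in Theorem~\ref{TQ}. After adding a slack variable to $u$, we replace the ball constraint by the equation $g_0(u)=|u|^2-1=0$. Put $a_j=2^{-2^j}$. By Theorem~\ref{TG}, applied to $\sum_ig_i^2$, we can compute an integer $m\geq1$, polynomially bounded in the input length, such that
\begin{equation}\label{gap}
\max_{0\le i\le r}|g_i(u)|<a_m\ \mbox{ for some real }u\quad\Longrightarrow\quad g_0,\dots,g_r\mbox{ have a common real zero.}
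\end{equation}
Introduce variables $s_1,\dots,s_m,w$ and the list of polynomials
\begin{equation}\label{list}
g_0,\dots,g_r,\qquad 4s_1-1,\qquad s_{j+1}-s_j^2\ \ (1\leq j<m),\qquad s_m^2+w^2-1.
\end{equation}
Write them as $\xi^TG_l\xi$, where $\xi=(1,u,s,w)\in\mathbb R^d$ and the $G_l$ are rational symmetric matrices. Let $0$ be the index of the first coordinate and $\sigma$ the index of $s_m$. Choose an integer $\gamma\geq\max_l\|G_l\|$, and define a quadratic form on $H(d)$ by
$$
\varphi(X)=10^4\Big(\sum_l\tr(G_lX)^2+\gamma^2\sum_j(\mathrm{Im}\,X_{j0})^2\Big)-(\mathrm{Re}\,X_{\sigma0})^2.
$$

If the $g_i$ have a common real zero, it extends to a common zero $\xi$ of (\ref{list}) with $s_j=a_j$. Then $\varphi(\xi\xi^T)=-a_m^2<0$.

Conversely, let $\varphi(xx^*)<0$. Then $x_0\neq0$, and we may assume $x_0=1$. Write $x=\xi+i\zeta$ with $\xi=(1,u,s,w)$ and $\zeta$ real, and put $e=|s_m|/100$. We have
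$$
|\xi^TG_l\xi+\zeta^TG_l\zeta|<e\quad\mbox{for all }l,\qquad \gamma|\zeta|<e.
$$
For the last polynomial of (\ref{list}), $\zeta^TG_l\zeta\geq0$ because $\zeta_0=0$. Hence $s_m^2-1<e$, so $|s_m|<2$ and $e<1/50$. It follows that $|\zeta^TG_l\zeta|\leq e$ for all $l$. So every polynomial of (\ref{list}) has modulus less than $\delta=2e<1/25$ at $\xi$.

We claim that $|s_j-a_j|\leq4\delta$ for all $j$. This is clear for $j=1$, and inductively
$$
|s_{j+1}-a_{j+1}|\leq\delta+4\delta(2a_j+4\delta)\leq\delta+4\delta\Big(\frac12+\frac4{25}\Big)\leq4\delta.
$$
Thus $|s_m|\leq a_m+\frac{2}{25}|s_m|$, which gives $|s_m|\leq2a_m$ and $\delta<a_m$. By (\ref{gap}), the $g_i$ have a common real zero. We have also obtained, without using (\ref{gap}),
\begin{equation}\label{low}
\varphi(xx^*)\geq-4a_m^2\geq-a_m|x|^4.
\end{equation}

The form $\varphi$ is a rational combination of squares $\tr(GX)^2$, where $G$ is Hermitian and $G$ or $iG$ has rational entries. The same combination of the maps $X\mapsto\tr(GX)G$ is a rational self-adjoint map $E_0$ with $\varphi(X)=\langle X,E_0(X)\rangle$ on $H(d)$. Divide $E_0$ by a positive integer bound for its norm. The result is an admissible $E$, and $f_E\geq0$ exactly when the $g_i$ have no common real zero.

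For the last assertion, use the solvable system consisting of $g_0$ alone, with the prescribed $m$, and apply (\ref{low}). \hfill$\square$\\

The map $\Lambda_\theta$ is a perturbation of the reduction map $\Pi-\id$ of \cite{HH}.

\begin{lemma}\label{L2}
Let $E$ be admissible and $0<\theta\leq1$. For unit vectors $x,y$,
$$
y^*\Lambda_\theta(xx^*)y\geq\frac\theta2\big(f_E(x)+f_E(y)\big),
$$
with equality if $x=y$. In particular, $\Lambda_\theta$ is positive if and only if $f_E\geq0$.
\end{lemma}

\noindent{\bf Proof.}
Put $Z=xx^*-yy^*$. Since $1-|y^*x|^2=\frac12\|Z\|_F^2$, the difference of the two sides equals $\frac12\|Z\|_F^2-\frac\theta2\langle Z,E(Z)\rangle$, which is nonnegative. \hfill$\square$\\

The third lemma is the main step. It realizes $\Lambda_\theta$ exactly as a corner of the inverse of a three-term map, in such a way that positivity depends on this corner alone. The mechanism is a matrix form of the anti-maximum principle \cite{CP}: for a positive map $\Xi$ with spectral radius slightly \emph{above} $1$, the Perron eigenvector can make $(\Xi-\id)^{-1}$ positive.

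\begin{lemma}\label{L3}
Given an admissible $E$ on $M(d)$, one can compute in polynomial time a rational $\theta\in(0,1)$, an integer $N>d$ and $N\times N$ matrices $F,G$ over $\mathbb Q$ such that
\begin{enumerate}[{\rm (i)}]
\item $\|F\|\leq1$, $\|G\|\leq1$, and $F$ is nilpotent;
\item $T=\Gamma_F+\Gamma_G-\id$ is invertible;
\item for all $x=(x',x'')$ and $y=(y',y'')$ in $\CC^d\oplus\CC^{N-d}$,
\begin{equation}\label{key}
y^*T^{-1}(xx^*)y\ \geq\ y'^*\Lambda_\theta(x'x'^*)y'+\big(|x|^2|y|^2-|x'|^2|y'|^2\big),
\end{equation}
with equality if $x''=y''=0$.
\end{enumerate}
Consequently, $T^{-1}$ is positive if and only if $f_E\geq0$.
\end{lemma}

\noindent{\bf Proof.}
Let $\varepsilon=2^{-j}\leq1/(5d)$, with $j$ to be chosen in Step 1, and let $\theta=\varepsilon^8$.

\medskip\noindent{\it Step 1: an enlarged map and its inverse.}
On $\CC^d\oplus\CC^d$, put
$$
J=\begin{pmatrix}\varepsilon I&0\\0&I\end{pmatrix},\qquad D=J^2,\qquad S=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
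$$
For $X\in M(2d)$ with upper left block $X_{11}$, define $\widehat E(X)=E(X_{11})\oplus0$ and
\begin{equation}\label{Lhat}
\widehat\Lambda(X)=\varepsilon^{-4}\langle D,X\rangle D-X+\theta\widehat E(X).
\end{equation}
Write $R=(\id-\theta\widehat E)^{-1}=\id+\theta E'$. The map $E'=\widehat ER$ is self-adjoint and $\|E'\|\leq2$. It reads and writes only the upper left block, so $E'\Gamma_J=\Gamma_JE'=\varepsilon^2E'$. Define $\beta$ by
$$
\beta^{-1}=\langle D,R(D)\rangle-\varepsilon^4=d+(d-1)\varepsilon^4+\theta\varepsilon^4\langle I,E'(I)\rangle.
$$
Since $|\langle I,E'(I)\rangle|\leq2d$, we have $|\beta^{-1}-d|\leq2d\varepsilon^4$, and therefore $|\beta-1/d|\leq3\varepsilon^4/d$. By the Sherman--Morrison formula, $\widehat\Lambda$ is invertible and
$$
\widehat\Lambda^{-1}(X)=\beta\langle R(D),X\rangle R(D)-R(X).
$$
Now $R(D)=\Gamma_J(Z)$ with $Z=I+\theta E'(I)$. Hence
$$
\id+\widehat\Lambda^{-1}=\Gamma_J\mathcal M_1\Gamma_J,\qquad\mbox{where}\quad\mathcal M_1(X)=\beta\langle Z,X\rangle Z-\varepsilon^4E'(X).
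$$
As $\|Z-I\|_F\leq2\theta\sqrt d$, the map $X\mapsto\langle Z,X\rangle Z$ is within $6d\theta$ of $\Pi$. Also $\|\Pi\|=2d$ on $M(2d)$. Thus
$$
\|\mathcal M_1-\Pi/d\|\leq6d\theta\beta+2d|\beta-1/d|+2\varepsilon^4\leq9\varepsilon^4.
$$

Let $\Sigma=\frac{16}{25}\id+\frac9{25}\Gamma_S$. This self-adjoint map has eigenvalues $1$ and $7/25$, and $\Sigma\Pi=\Pi\Sigma=\Pi$. So $\mathcal M_2=\Sigma^{-1}\mathcal M_1\Sigma^{-1}$ satisfies
$$
\|\mathcal M_2-\Pi/d\|\leq117\varepsilon^4\leq\frac1{4d^2}.
$$
Lemma~\ref{LKraus}, with $n=2d$ and $\gamma=1/d$, applies to $\mathcal M_2-\id/(4d^2)$. It gives
\begin{equation}\label{M2}
\mathcal M_2=\frac1{4d^2}\,\id+\sum_{i=1}^k\Gamma_{C_i},\qquad\|C_i\|\leq1,\qquad k=2^r,\quad r\mbox{ even}.
\end{equation}
If $\ell$ is the length of the input, $k$ is bounded by a fixed polynomial in $\ell+j$. We increase $j$ until
\begin{equation}\label{eps}
\varepsilon^{-2}=4^j\geq2^{23}d^2k^9.
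\end{equation}
This happens for some $j=O(\log\ell)$, so the computation takes polynomial time.

\medskip\noindent{\it Step 2: a cycle of two-term maps.}
Put $h=4r+8$ and $c=1/(2d\sqrt k)\in\mathbb Q$. We define pairs $(F_t,G_t)$, $0\leq t<h$, and maps $\Xi_t=\Gamma_{F_t}+\Gamma_{G_t}$ in the order of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|l}
number of steps & $(F_t,G_t)$ & $\Xi_t$\\ \hline
$1$ & $(\frac45J,\ \frac35SJ)$ & $\Sigma\Gamma_J$\\
$r$ & $\big(\binom I0,\ \binom0I\big)$ & $X\mapsto\diag(X,X)$\\
$1$ & $(\diag(C_1,\dots,C_k),\ cI)$ & the middle step\\
$r$ & $\big((I\ \ 0),\ (0\ \ I)\big)$ & sum of the two diagonal blocks\\
$1$ & $(0,I)$ & $\id$ (the marker)\\
$h/2$ & $(I,0)$ & $\id$ (the idle steps)\\
$1$ & $(\frac45J,\ \frac35JS)$ & $\Gamma_J\Sigma$
\end{tabular}
\end{center}
The matrices $F_t,G_t$ map a space $H_t$ into $H_{t+1}$, where $H_h=H_0=\CC^{2d}$ and the table determines the other dimensions. By (\ref{M2}), the steps in the second, third and fourth rows compose to $\mathcal M_2$. Hence
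\begin{equation}\label{mono}
\Xi_{h-1}\cdots\Xi_0=\Gamma_J\Sigma\mathcal M_2\Sigma\Gamma_J=\id+\widehat\Lambda^{-1}.
\end{equation}

We have $\Xi_0(D)=\Xi_{h-1}^*(D)=\Sigma(J^4)\geq\frac9{25}I$. For $1\leq t\leq h-2$, both $\Xi_t(I)$ and $\Xi_t^*(I)$ are at least $I$, except at the middle step, where they are at least $c^2I$. With $\alpha=1/(12d^2k)\leq\frac9{25}c^2$, we obtain
\begin{equation}\label{mix}
\Xi_{t-1}\cdots\Xi_0(D)\geq\alpha I,\qquad(\Xi_{h-1}\cdots\Xi_t)^*(D)\geq\alpha I\qquad(1\leq t<h).
\end{equation}

Let $\CC^N=H_0\oplus\dots\oplus H_{h-1}$, so that $N\leq2dkh$. Let $F$ and $G$ have the blocks $F_t$ and $G_t$ in position $(t+1,t)$, with indices modulo $h$, and zeros elsewhere. All blocks have norm at most $1$, and $F^h=0$ because of the marker. This proves (i).

\medskip\noindent{\it Step 3: the inverse of $T$.}
The map $\Xi=\Gamma_F+\Gamma_G$ has norm at most $2$. It moves a block $Y$ in position $(t,t')$ to the block $F_tYF_{t'}^*+G_tYG_{t'}^*$ in position $(t+1,t'+1)$. The result is zero if one of $t,t'$ is the marker and the other is an idle step.

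Let $\tau$ be the index of the marker and let $1\leq\delta<h$. In $h$ steps, a block with $t'-t\equiv\delta$ visits both $(\tau,\tau+\delta)$ and $(\tau+h-\delta,\tau)$. One of $\delta$ and $h-\delta$ is at most $h/2$, so the block is annihilated. Thus $\Xi^h$ vanishes on all off-diagonal blocks.

Split $M(N)=\mathcal X_0\oplus\mathcal X_1$, where $\mathcal X_0$ consists of the block $(0,0)$ and $\mathcal X_1$ of all other blocks. Accordingly,
$$
\Xi=\begin{pmatrix}0&\Xi^{01}\\\Xi^{10}&\Xi^{11}\end{pmatrix}.
$$
The map $\Xi^{11}$ moves the diagonal blocks forward and annihilates the last one. Hence $(\Xi^{11})^h=0$, and
$$
\mathcal N=(\id-\Xi^{11})^{-1}=\sum_{i=0}^{h-1}(\Xi^{11})^i,\qquad\|\mathcal N\|\leq\kappa:=2^h=2^8k^4.
$$
By (\ref{mono}), the Schur complement $\Xi^{01}\mathcal N\Xi^{10}-\id$ of $T=\Xi-\id$ equals $\widehat\Lambda^{-1}$. This proves (ii). The solution of $T(X)=Q$ has the components
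\begin{equation}\label{sol}
X^0=\widehat\Lambda(Q^0+\Xi^{01}\mathcal NQ^1),\qquad X^1=\mathcal N(\Xi^{10}X^0-Q^1).
\end{equation}

\medskip\noindent{\it Step 4: proof of (\ref{key}).}
Let $x_t,y_t\in H_t$ be the components of $x,y$. The vectors $x',y'$ are the first halves of $x_0,y_0$. Put
$$
a=|x'|,\quad u=|x''|,\quad b=|y'|,\quad v=|y''|,\qquad w=a^2v^2+u^2b^2+u^2v^2,
$$
so that $w=|x|^2|y|^2-|x'|^2|y'|^2$. From (\ref{sol}),
\begin{equation}\label{form}
y^*T^{-1}(xx^*)y=\langle V,\widehat\Lambda(U)\rangle-\big\langle(yy^*)^1,\mathcal N(xx^*)^1\big\rangle,
\end{equation}
where the superscript $1$ denotes the component in $\mathcal X_1$, $U=x_0x_0^*+U_+$, $V=y_0y_0^*+V_+$, and
$$
U_+=\sum_{t=1}^{h-1}\Xi_{h-1}\cdots\Xi_t(x_tx_t^*),\qquad V_+=\sum_{t=1}^{h-1}(\Xi_{t-1}\cdots\Xi_0)^*(y_ty_t^*).
$$
If $x''=y''=0$, then (\ref{form}) and (\ref{Lhat}) give equality in (\ref{key}). In general, we estimate three contributions.

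First, (\ref{mix}) gives $\langle D,U\rangle\geq\varepsilon^2a^2+\alpha u^2$ and $\langle V,D\rangle\geq\varepsilon^2b^2+\alpha v^2$. By (\ref{eps}), $\alpha\varepsilon^{-2}\geq10\kappa^2$. Therefore
\begin{equation}\label{e1}
\varepsilon^{-4}\langle D,U\rangle\langle V,D\rangle\geq a^2b^2+10\kappa^2w.
\end{equation}

Second, $\|U_+\|_F\leq\kappa u^2$, $\|V_+\|_F\leq\kappa v^2$ and $\|\id-\theta\widehat E\|\leq2$. Moreover,
$$
|y_0^*x_0|^2\leq|y'^*x'|^2+2abuv+u^2v^2\leq|y'^*x'|^2+w.
$$
Each of $u^2|y|^2$, $v^2|x|^2$ and $u^2v^2$ is at most $w$. So
\begin{align}
\langle V,(\id-\theta\widehat E)(U)\rangle
&\leq|y_0^*x_0|^2-\theta y'^*E(x'x'^*)y'+2\big(\kappa u^2|y|^2+\kappa v^2|x|^2+\kappa^2u^2v^2\big)\nonumber\\
&\leq|y'^*x'|^2-\theta y'^*E(x'x'^*)y'+7\kappa^2w.\label{e2}
\end{align}

Third, $\|(xx^*)^1\|_F^2=|x|^4-|x_0|^4\leq u^2(2a^2+u^2)$, and likewise for $y$. By the arithmetic--geometric mean inequality,
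\begin{equation}\label{e3}
\big|\big\langle(yy^*)^1,\mathcal N(xx^*)^1\big\rangle\big|\leq\frac\kappa2\big(v^2(2a^2+u^2)+u^2(2b^2+v^2)\big)=\kappa w.
\end{equation}

Substituting (\ref{e1})--(\ref{e3}) in (\ref{form}), we get
$$
y^*T^{-1}(xx^*)y\geq a^2b^2-|y'^*x'|^2+\theta y'^*E(x'x'^*)y'+2\kappa^2w,
$$
which implies (\ref{key}). The final assertion follows from (iii) and Lemma~\ref{L2}. \hfill$\square$\\

\noindent{\bf Proof of Theorem \ref{T2}.}
Membership in $\FR$ was noted in Section~2. In (i) and (ii) we reduce from the problem of Lemma~\ref{L1}.

(i) Take $F$, $G$ and $T$ from Lemma~\ref{L3}, and put
$$
s=2^{-N-2}\eta,\qquad\lambda=\frac{1+s^2}{1-s^2},\qquad\mu=\frac{2s}{1-s^2}.
$$
Since $\lambda^2-1=\mu^2$, expanding gives
$$
\mu^2T=\Gamma_{I+\lambda F}-\Gamma_{\lambda I+F}+\Gamma_{\mu G}.
$$
As $F$ is nilpotent, $\|F\|\le1$ and $\lambda\leq2$, the matrix $W=(I+\lambda F)^{-1}$ exists and $\|W\|\leq2^N$. Define $A_1^*=W(\lambda I+F)$ and $B_1^*=\mu WG$. Then $L=\mu^2\Gamma_WT$. The maps $\Gamma_W$ and $\Gamma_W^{-1}$ are positive, so $L^{-1}$ is positive if and only if $T^{-1}$ is, that is, if and only if $f_E\geq0$.

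Finally, $A_1^*-I=(\lambda-1)W(I-F)$ and $2(\lambda-1)\leq\mu\leq3s$. Hence $\|A_1-I\|$ and $\|B_1\|$ are at most $3s2^N\leq\eta$.

(ii) Let $\Theta=\sum_{i=1}^k\Gamma_{C_i}$, where $k=2^r$ and the $C_i$ are any $d\times d$ matrices over $\mathbb Q$. Put $H_t=\CC^{2^td}$ for $0\leq t\leq r$ and $H_{r+1}=\CC^d$. On $H_0\oplus\dots\oplus H_{r+1}$, let $F$ and $G$ have in position $(t+1,t)$ the blocks
$$
F_t=\binom I0,\quad G_t=\binom0I\quad(t<r),\qquad F_r=(C_1\ \cdots\ C_k),\quad G_r=0,
$$
and zeros elsewhere. Let $W$ have the single nonzero block $I$, in position $(r+1,0)$. Put
$$
A_1=\varepsilon F^*,\qquad A_2=\varepsilon G^*,\qquad B_1=\varepsilon^{r+1}W^*,
$$
where the rational number $\varepsilon>0$ makes the three norms at most $\eta$. These matrices are strictly upper triangular.

We have $\Phi^{r+2}=0$ and $\Phi\Psi=\Psi\Phi=\Psi^2=0$. So, for $t\geq0$,
$$
K_t:=(\id-\Phi+t^2\Psi)^{-1}=\sum_{i=0}^{r+1}\Phi^i-t^2\Psi,
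$$
and
$$
y^*K_t(xx^*)y=\sum_{i=0}^ry^*\Phi^i(xx^*)y+\varepsilon^{2r+2}\,y_{r+1}^*(\Theta-t^2\id)(x_0x_0^*)y_{r+1}.
$$
The sum over $i\le r$ is nonnegative, and it vanishes for $x\in H_0$, $y\in H_{r+1}$. Consequently,
\begin{equation}\label{nil}
K_t\mbox{ is positive}\quad\Longleftrightarrow\quad\Theta-t^2\id\mbox{ is positive}.
\end{equation}
Given an admissible $E$, Lemma~\ref{LKraus} lets us take $\Theta=\Pi+E/d$. Then $\Theta-\id=\Lambda_{1/d}$, and (ii) follows from (\ref{nil}) with $t=1$ and Lemma~\ref{L2}.

(iii) Given positive integers $n_1,\dots,n_d$, it is NP-complete to decide whether $\sum_in_ix_i=0$ for some $x\in\{\pm1\}^d$ \cite{Karp}. In the construction above, choose the $C_l$ so that the nonzero forms $y^*C_lx$ are
$$
\bar y_ix_j-\bar y_jx_i\ \ (i<j),\qquad\bar y_ix_i-\bar y_1x_1\ \ (i>1),\qquad\bar y_1\sum_in_ix_i.
$$
Suppose that they all vanish at nonzero vectors $x,y$. Then $\bar y$ is a multiple of $x$, so $x_i^2=x_1^2\neq0$ for all $i$, and $x/x_1$ solves the partition problem.

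Hence, if that problem has no solution, $y^*\Theta(xx^*)y=\sum_l|y^*C_lx|^2$ has a positive minimum on pairs of unit vectors, and $t^*>0$ by (\ref{nil}). If it has a solution $x$, then $x^*(\Theta-t^2\id)(xx^*)x=-t^2d^2$, and $t^*=0$. \hfill$\square$\\

In the negative instances of these reductions, positivity already fails at real vectors. So Theorem~\ref{T2} remains true when $X$ and $Q$ are required to be real symmetric.

We can now justify the table of the introduction.

\begin{corollary}\label{CR1}
Fix $p,q\geq0$, and consider the problem of deciding the Lyapunov property of Eq.~(\ref{E}).
\begin{enumerate}[{\rm (i)}]
\item It is solvable in polynomial time if $p=0$ or $q=0$, and is $\FR$-complete otherwise.
\item For equations that satisfy (\ref{C}), it is solvable in polynomial time if $p\leq1$ or $q=0$, and is $\FR$-complete otherwise.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.}
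Condition (\ref{C}) gives $\Phi^*(\widetilde Q)<\widetilde Q/2$, so $\rho(\Phi)<1$. By Theorems~\ref{TS} and~\ref{T1}, in each case claimed to be tractable the property holds if and only if $L$ is invertible and $\Ch(L^{-1})\geq0$. Exact Gaussian elimination checks this in polynomial time.

The other cases follow from Theorem~\ref{T2} by adding zero terms. For $\eta=1/2$, the equations of Theorem~\ref{T2}(ii) satisfy (\ref{C}) with $\widetilde Q=I$. \hfill$\square$\\

Finally, we return to Eq.~(\ref{GL}) and add one term. The term $+C^*XC$ leads to Schneider's theorem, so we consider
\begin{equation}\label{GL3}
A^*XB+B^*XA-C^*XC=-Q.
\end{equation}

\begin{corollary}\label{CR2}
\begin{enumerate}[{\rm (i)}]
\item Suppose that $A$ is invertible and that the spectrum of $Z=BA^{-1}$ lies in the open left half-plane. Choose $v$ such that $v^*g(Z)\neq0$ for every polynomial $g$ with $g(Z)\neq0$. Then Eq.~(\ref{GL3}) has the Lyapunov property if and only if $CA^{-1}$ is a polynomial in $Z$ and there is a solution $X\geq0$ for $Q=A^*vv^*A$.
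\item For arbitrary $A,B,C$, deciding the Lyapunov property of Eq.~(\ref{GL3}) is $\FR$-complete.
\item For every $m\geq1$, there are matrices $A,B,C$ over $\mathbb Q$, of total bit length polynomial in $m$, for which Eq.~(\ref{GL3}) does not have the Lyapunov property, although it has a solution $X>0$ for every $Q>0$ with $\tr(Q)\leq2^{2^m}\lambda_{\min}(Q)$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.}
(i) Eq.~(\ref{GL3}) is equivalent to
$$
(A-B)^*X(A-B)=2Q+(A+B)^*X(A+B)-2C^*XC.
$$
A congruence by $(A-B)^{-1}=A^{-1}(I-Z)^{-1}$ gives Eq.~(\ref{E}) with
$$
A_1=(I+Z)(I-Z)^{-1},\qquad B_1=\sqrt2\,CA^{-1}(I-Z)^{-1}.
$$
Here $\rho(A_1)<1$, and $A_1$ generates the same unital algebra as $Z$. The right-hand side $A^*vv^*A$ becomes $v_1v_1^*$ with $v_1^*=\sqrt2\,v^*(I-Z)^{-1}$. Apply Theorem~\ref{T1} with the vector $v_1$.

(ii) With $F,G$ from Lemma~\ref{L3}, take $A=I+F^*$, $B=\frac12(I-F^*)$ and $C=G^*$. Then Eq.~(\ref{GL3}) is $T(X)=Q$, and Lemma~\ref{L1} applies.

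(iii) Use the same equation, with $E$ from the last assertion of Lemma~\ref{L1}. The property fails because $f_E$ takes a negative value. By (\ref{key}) and Lemma~\ref{L2},
$$
T^{-1}(Y)\geq-\theta\,2^{-2^m}\tr(Y)I\quad\mbox{for all }Y\geq0.
$$
Also, (\ref{key}) gives $T^{-1}(e_Ne_N^*)\geq I$. Write $Q=\lambda_{\min}(Q)e_Ne_N^*+Y$ with $Y\geq0$. Since $\theta<1$, we obtain
$$
T^{-1}(Q)\geq\big(\lambda_{\min}(Q)-\theta\,2^{-2^m}\tr(Q)\big)I>0.
$$
\hfill$\square$

\section{Numerical examples}

Both examples have $p=q=1$, and all values are exact.

\begin{example}\label{EX1}
Let $A_1=\diag(1/2,-1/2)$ and $v=(1,1)^T$. By Theorem~\ref{T1}, the Lyapunov property requires $B_1$ to be diagonal. For $B_1=\diag(b,-b)$, with $b$ real and $b^2\neq5/4$, the solution for $Q=vv^*$ is
$$
X_0=\begin{pmatrix}(3/4+b^2)^{-1}&(5/4-b^2)^{-1}\\(5/4-b^2)^{-1}&(3/4+b^2)^{-1}\end{pmatrix}.
$$
For $b^2=5/4$ there is no solution. So the property holds exactly when $|b|\leq1/2$. In contrast, for any real $b\neq0$, however small,
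$$
B_1=\begin{pmatrix}0&b\\0&0\end{pmatrix}\quad\mbox{and}\quad Q=\begin{pmatrix}1&0\\0&b^2\end{pmatrix}\quad\mbox{give}\quad X=\begin{pmatrix}4/3&0\\0&-4b^2/9\end{pmatrix}.
$$
\end{example}

\begin{example}\label{EX2}
Let
$$
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
For $Q=(q_{ij})$, the unique solution of Eq.~(\ref{E}) is
$$
X=\begin{pmatrix}(2q_{11}+q_{22})/3&-q_{21}\\-q_{12}&(q_{11}+2q_{22})/3\end{pmatrix}.
$$
Since $\tr X=\tr Q$ and $\det X=\det Q+\frac29(q_{11}-q_{22})^2$, the Lyapunov property holds. Here $\rho(A_1)=1$ and $A_1B_1\neq B_1A_1$. So hypothesis (a) of Theorem~\ref{T1} cannot be weakened to $\rho(\Phi)\leq1$.

Now replace $A_1,B_1$ by $A_1\oplus A_1$ and $B_1\oplus B_1$. The solution is still unique, and
$$
Q=\begin{pmatrix}4&0&0&3\\0&1&0&0\\0&0&1&0\\3&0&0&4\end{pmatrix}>0\quad\mbox{gives}\quad X=\begin{pmatrix}3&0&0&0\\0&2&-3&0\\0&-3&2&0\\0&0&0&3\end{pmatrix},
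$$
whose eigenvalues are $-1,3,3,5$. The property is lost. Yet this replacement does not change the set of eigenvalues of $L$, $\Phi$, $\Psi$, or of any polynomial in the coefficients and their adjoints. Hence no condition on these sets characterizes the Lyapunov property of three-term equations.
\end{example}

\end{document}
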